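# Faster central placements of new vertices in the Manhattan plane

Claude

*Autonomous unpublished manuscript*

**Keywords:** Weighted sum of distances, Safety distance, Segment tree, Parameterized complexity

**Abstract.** Given $n$ placed vertices in the plane with Manhattan metric, we want to add $m$ vertices that keep prescribed safety distances and minimize a non-negatively weighted sum of distances. Damaschke, Ekstedt and Salman solved the case $m=1$ in $O(n^2)$ time. With arithmetic at unit cost, we solve it in $O(n\log n)$ time, which is optimal for algebraic computation trees. For every fixed $m\ge2$ we need $O(n^{m-1}\log^{m+1}n)$ time, so even two interacting vertices can be placed in near-linear time. The algorithms are exact and deterministic. We also show that the problem is W[1]-hard in the parameter $m$. If square roots have unit cost, the upper bound for $m=1$ extends to Euclidean safety distances.

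## 1. Introduction

Suppose that $n$ vertices have fixed positions in the plane and that $m$ further vertices need positions. Every pair of vertices has a non-negative weight and a safety distance. The problem MinSpread asks for a placement that respects the safety distances and has the smallest weighted sum of distances, called the *spread*. Unless stated otherwise, we use the Manhattan metric.

Damaschke, Ekstedt and Salman [9] introduced MinSpread as a model for adding machines to a factory hall. They proved it NP-complete and gave an $O(n^2)$-time algorithm for $m=1$ [9, Theorem 6]. They suggested that a sweep line might improve this bound. They also proposed to study the parameter $m$, and the combination of Manhattan spread with Euclidean safety distances. We address all three questions, and we are not aware of earlier answers.

In location theory, related problems are known as Weber problems with forbidden regions [3]. Hamacher and Nickel [13] treat pairwise disjoint convex regions, whereas ours may overlap arbitrarily. For several new facilities, hardness results and finite candidate sets are given in [15,16]. MinSpread additionally has safety distances between the new vertices themselves.

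Our results are as follows.

Section 3 contains the hardness results. For $m=1$, algebraic computation trees need depth $\Omega(n\log n)$, even for unit weights. The problem is W[1]-hard in $m$. Furthermore, the case $m=3$ contains the decision version of $(\min,+)$-convolution.

In Section 4 we place one vertex in $O(n\log n)$ time on a real RAM, which matches the lower bound. The algorithm combines classical tools. With square roots available, we get the same running time for Euclidean safety distances.

Section 5 has our main result: for every $m\ge2$, MinSpread is solvable in $m^{O(m)}n^{m-1}\log^{m+1}n$ time in the same model. This is $O(n\log^3n)$ for two vertices and $O(n^2\log^4n)$ for three. For comparison, enumerating the vertices of the underlying hyperplane arrangement gives about $n^{2m}$ candidates. The main step shows that one tight constraint between two new vertices lets us replace the enumeration for one of them by a binary search. We do not claim optimality for $m\ge2$.

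## 2. Notation

We largely adopt the names from [9].

- $P_1,\dots,P_n$ are the placed vertices, with $P_i=(x_i,y_i)$ and $n\ge2$. They may coincide.
- $Q_1,\dots,Q_m$ are the unplaced vertices.
- $w_{ij}\ge0$ and $r_{ij}\ge0$ are the weight and the safety distance of $(P_i,Q_j)$.
- $u_{jk}\ge0$ and $s_{jk}\ge0$ are the weight and the safety distance of $(Q_j,Q_k)$.

A placement is *valid* if $\operatorname{dist}(P_i,Q_j)\ge r_{ij}$ and $\operatorname{dist}(Q_j,Q_k)\ge s_{jk}$ for all pairs. Its spread is

$$\sum_{i,j}w_{ij}\operatorname{dist}(P_i,Q_j)+\sum_{j<k}u_{jk}\operatorname{dist}(Q_j,Q_k).$$

**MinSpread**
*Given:* the placed vertices, the weights and the safety distances.
*Find:* a valid placement of minimum spread.

The decision version asks whether some valid placement has spread at most a given threshold. Time bounds refer to a real RAM with comparisons and the four arithmetic operations.

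Besides $x$ and $y$, we use the coordinates $s=x+y$ and $t=x-y$, and we write $x(p),y(p),s(p),t(p)$ for their values at a point $p$. Then
$$\operatorname{dist}(p,q)=\max\{|s(p)-s(q)|,\ |t(p)-t(q)|\}.$$
A *rhomb* is an open Manhattan ball of positive radius. In $(s,t)$-coordinates it is an open axis-parallel square. The *rhombs of $Q_j$* are those with center $P_i$ and radius $r_{ij}>0$, and $F_j$ is the closed set of points outside all of them.

## 3. Hardness results

Ben-Or [5] proved that an algebraic computation tree deciding membership in a subset of $\mathbb R^N$ with $c$ connected components has depth at least $\Omega(\log c)-O(N)$.

**Theorem 1.** *Every algebraic computation tree that solves MinSpread for $m=1$ has depth $\Omega(n\log n)$, even if all weights are 1.*

**Proof.** Let $N\ge2$. Let $W$ be the set of all $a\in[-N,N]^N$ such that the open intervals $(a_i-1,a_i+1)$ cover $[-(N-1),N-1]$. The set $W$ is non-empty and invariant under permutations of the coordinates. No point of $W$ has two equal coordinates, because $N-1$ open intervals of length 2 cannot cover a closed interval of length $2N-2$. Hence $W$ has at least $N!$ components.

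Given $a\in[-N,N]^N$, put $L=6N$. In $(s,t)$-coordinates, place $N$ vertices with safety distance 1 at $(a_i,0)$. Place four more, with safety distance $L$, at $(0,\pm L)$ and $(\pm(L+N-1),0)$. Among the points at distance less than $L$ from the origin, the four large rhombs leave exactly the segment $S=\{t=0,\ |s|\le N-1\}$ uncovered.

On $S$, the spread is at most $4L+2N+2N^2\le4L+4N^2$. At distance $L$ or more from the origin, the triangle inequality gives a spread of at least $4L+N(L-N)=4L+5N^2$. So the optimum is at most $4L+4N^2$ if and only if $S$ contains a valid point, that is, $a\notin W$. □

The next two reductions share an intermediate problem. A *row* is a non-empty finite set of points with distinct integer $s$-coordinates and with $t$-coordinates in $[0,1/2]$, or such a set with $s$ and $t$ exchanged. A *linked system* asks for points $q_1,\dots,q_m$ of small total cost, and it consists of:

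(a) a domain $S_j$ for every $q_j$, which is a row or a closed rectangle that is axis-parallel in $(s,t)$-coordinates;

(b) for every $j$, a cost $g_j(x(q_j))+h_j(y(q_j))$, where $g_j$ and $h_j$ are convex and piecewise linear;

(c) a forest on $\{1,\dots,m\}$, where every edge $(j,k)$ carries exactly one of the following: the cost $|x(q_j)-x(q_k)|$, the cost $|y(q_j)-y(q_k)|$, the constraint $s(q_j)\ge s(q_k)$, or the constraint $t(q_j)\ge t(q_k)$.

Note that (b) permits arbitrary linear costs. The *size* of the system is $m$ plus the number of row points and breakpoints.

**Lemma 2.** *Deciding whether a linked system of size $N$ has a solution of cost at most $\theta$ reduces, in $O(N\log N)$ operations, to MinSpread with $m$ unplaced and $O(N)$ placed vertices. For rational data, this is a polynomial-time reduction.*

**Proof.** If $S_j$ is a rectangle, let $R_j=S_j$. If it is a row, let $R_j$ be the rectangle spanned by the range of its integer coordinate and by $[0,1/2]$ in the other coordinate. Choose $A\ge1$ such that all $R_j$ are within distance $A$ of the origin and all breakpoints are in $[-A,A]$. We represent $q_j$ by $Q_j=o_j+q_j$ with a fixed offset $o_j$. Weights and safety distances that are not mentioned are zero. Assume for now that $q_j\in R_j$ for all $j$.

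Since (c) is a forest, we may prescribe $o_j-o_k$ on every edge. We do so as follows, in $(x,y)$-coordinates, where $\Delta$ denotes the value at $q_j$ minus the value at $q_k$.

| The edge carries | $o_j-o_k$ | $\operatorname{dist}(Q_j,Q_k)$ | We set |
|---|---|---|---|
| cost $\lvert\Delta x\rvert$ | $(0,2A)$ | $\lvert\Delta x\rvert+2A+\Delta y$ | $u_{jk}=1$ |
| cost $\lvert\Delta y\rvert$ | $(2A,0)$ | $\lvert\Delta y\rvert+2A+\Delta x$ | $u_{jk}=1$ |
| $\Delta s\ge0$ | $(2A,2A)$ | $4A+\Delta s$ | $s_{jk}=4A$ |
| $\Delta t\ge0$ | $(2A,-2A)$ | $4A+\Delta t$ | $s_{jk}=4A$ |

This realizes (c), up to affine terms in the spread.

Up to an affine term, $g_j$ is a sum of terms $\gamma|x-\xi|$ with $\gamma\ge0$. For each of them, we place two vertices at $o_j+(\xi,\pm A)$, with weight $\gamma/2$ to $Q_j$. They contribute $\gamma|x-\xi|+\gamma A$.

Next, as in [9, Theorem 1], we use four corner vertices $o_j+(\pm A,\pm A)$. Their distances to $Q_j$ are $2A\pm s(q_j)$ and $2A\pm t(q_j)$. Suitable weights, all at least 1, therefore produce any linear function of $q_j$, up to a constant. We choose them so that the spread equals the cost plus a constant $\kappa$. The new threshold is $\theta+\kappa$.

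It remains to enforce the domains. We do this by rhombs of $Q_j$ whose centers have weight zero, and we describe them in $(s,t)$-coordinates relative to $o_j$. Let $R_j=[s_1,s_2]\times[t_1,t_2]$ and $\rho=|\theta+\kappa|+2A+1$. Take the rhombs of radius $\rho$ around $(s_1-\rho,0)$, $(s_2+\rho,0)$, $(0,t_1-\rho)$ and $(0,t_2+\rho)$. They miss $R_j$ and cover all other points at distance less than $\rho$ from $o_j$. If $Q_j$ is at distance $\rho$ or more from $o_j$, then one corner vertex alone pushes the spread above the threshold. Thus $q_j\in R_j$ is enforced.

Finally, let $S_j$ be a row, say with integer $s$-coordinates. For any two consecutive coordinates $a<a'$, add the open square with $s$-range $(a,a')$ and center at $t=1/4$. For every $(a,\tau)\in S_j$, add the two open unit squares with $s$-range $(a-1/2,a+1/2)$ and $t$-ranges $(\tau-1,\tau)$ and $(\tau,\tau+1)$. Exactly the points of $S_j$ remain uncovered in $R_j$. □

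**Theorem 3.** *MinSpread is W[1]-hard with parameter $m$.*

**Proof.** We reduce from the W[1]-hard problem of finding a $k$-clique [10], and we first encode it as a sum problem in a standard way (cf. [1]). Let the graph have vertices $1,\dots,N$ and at least one edge. Assign distinct powers $B_{ij}$ of $N$ to the ordered pairs of distinct indices $i,j\le k$. For every $i$, form the set of all numbers $v\sum_{j\ne i}B_{ij}$, where $v$ is a vertex. For every $i<j$, form the set of all numbers $-vB_{ij}-v'B_{ji}$, where $v$ and $v'$ are adjacent.

In a sum of one number from every set, each $B_{ij}$ has a coefficient of absolute value below $N$. The sum is therefore zero only if all coefficients vanish, and this is achievable if and only if a $k$-clique exists. Call the sets $A_1,\dots,A_K$, adding the set $\{0\}$ if necessary to make $K$ even.

We build a linked system with points $p_i$ and $q_i$ for $i\le K$. The domain of $p_i$ is the row of points with $s=0$ and $t=(-1)^{i+1}a$, where $a\in A_i$. The domain of $q_i$ is the square $|s|,|t|\le2\sum_l\max_{a\in A_l}|a|$. We impose the constraints $t(q_i)\ge t(p_i)$ and use these costs:

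- $t(q_i)-t(p_i)$ for all $i$;
- $|x(q_i)-x(q_{i+1})|$ for odd $i$, and $|y(q_i)-y(q_{i+1})|$ for even $i<K$;
- $|y(q_1)|$ and $|y(q_K)|$.

The forest is a path with pendant leaves, and all these costs are non-negative under the constraints. Suppose that $p_i$ represents $a_i$. Then the costs vanish exactly if $y(q_1)=0$, $x(q_1)=x(q_2)=a_1$, $y(q_2)=y(q_3)=a_1+a_2$, and so on, up to $y(q_K)=a_1+\dots+a_K=0$. Such points lie in their domains. Now apply Lemma 2 with $\theta=0$ and $m=2K=O(k^2)$. □

**Proposition 4.** *Let integers $a_i,b_i$ for $0\le i<N$ and $c_l$ for $0\le l\le2N-2$ be given. Deciding whether $a_i+b_k+c_{i+k}<0$ for some $i,k$ reduces, in $O(N\log N)$ operations, to MinSpread with $m=3$ and $n=O(N)$.*

**Proof.** Assume $N\ge2$, let $C\ge1$ bound all absolute values, and put $Z=16CN^2$. In $(s,t)$-coordinates, the rows for $q_1$ and $q_2$ consist of the points
$$\Bigl(2i,\ \frac14+\frac{a_i-4Ci^2}{Z}\Bigr)\quad\text{and}\quad\Bigl(\frac14+\frac{b_k-4Ck^2}{Z},\ 2k\Bigr),$$
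respectively. Their costs are $Z(t(q_1)-1/4)$ and $Z(s(q_2)-1/4)$.

The domain of $q_3$ is $0\le s,t\le2N-2$, and its cost is $g(x)+h(y)$. Here $g$ linearly interpolates $2Cl^2+c_l$ at the integers $0\le l\le2N-2$, and $h$ interpolates $2Cl^2$ at the integers $|l|<N$. The second differences are non-negative, so both functions are convex. Let $Y$ be their largest absolute slope.

We require $s(q_3)\ge s(q_1)$ and $t(q_3)\ge t(q_2)$, and we add $Y$ times the two slacks to the cost. Then moving $q_3$ until both slacks are zero never increases the cost. Afterwards $x(q_3)=i+k$ and $y(q_3)=i-k$. Since $2C(i+k)^2+2C(i-k)^2=4Ci^2+4Ck^2$, the total cost is $a_i+b_k+c_{i+k}$. Apply Lemma 2 with $\theta=-1$. □

After sign changes and padding, this question includes the problem MaxConv UpperBound. By [8, Theorem 7], an algorithm with time $T(N)$ for that problem computes integer $(\min,+)$-convolutions in time $N\cdot T(\sqrt N)$, up to factors polylogarithmic in $N$ and the entries. A near-linear algorithm for $m=3$ would thus give exponent $3/2$ for this convolution, well below the bounds known to us. Proposition 4 is not evidence for a quadratic lower bound, since truly subquadratic convolution algorithms have recently appeared [2].

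## 4. Placing one vertex in optimal time

### 4.1. The problem and its restriction to the boundary

Let $m=1$, and drop the index $j$. The spread at $Q=(x,y)$ is $f(Q)=g(x)+h(y)$, where $g(x)=\sum_iw_i|x-x_i|$ and $h(y)=\sum_iw_i|y-y_i|$.

As in [9, Lemma 2], we sort the breakpoints of $g$ and $h$ and tabulate their slopes and values, in $O(n\log n)$ time. Then $f$ can be evaluated in $O(\log n)$ time. The sign changes of the slopes give an unconstrained minimizer $M$ of $f$, a weighted median.

**Lemma 5.** *If $M$ is not valid, then some optimal point lies on the boundary of a rhomb.*

**Proof.** Move any valid point straight towards $M$ as long as it stays valid. By convexity, $f$ does not increase, and the point stops on the boundary of a rhomb. The valid points on these boundaries form a compact set, so $f$ attains a minimum there. □

### 4.2. Preparations

Consider a line that contains a side of some rhomb, and take all valid points of the closed rhomb sides contained in this line. We call the connected components of this set *walls*. A wall is a closed segment, possibly a single point, and we store it together with its line.

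The count in the next lemma is in essence a special case of the linear bound for unions of pseudo-disks [14]. We give a direct proof that includes degenerate positions, because an optimum may be an isolated valid point.

**Lemma 6.** *There are $O(n)$ walls, and they can be listed in $O(n\log n)$ time and $O(n)$ space.*

**Proof.** Let $v$ be an endpoint of a wall, other than the $4n$ rhomb corners. Then $v$ is in the relative interior of a side on the line of the wall. The wall ends because this side enters another rhomb at $v$. Hence perpendicular sides of two rhombs cross at $v$, and each of these sides enters the other rhomb there.

Take the side that belongs to the smaller rhomb, or either side in case of a tie. After entering the other rhomb, it is too short to leave it again. So $v$ is the first or last valid point of that side. There are at most $8n$ such points. Every point is on at most two walls, which gives at most $24n$ walls.

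We list the walls with constant $s$ by a sweep in increasing $s$; the other direction is symmetric. We maintain a segment tree [6] whose leaves are the $t$-coordinates of the corners and the open gaps between them. Every leaf counts the rhombs that cover it. With range minima and maxima stored in the tree, $O(\log n)$ time suffices to add $\pm1$ on a range, or to find the next leaf with a zero count or with a positive count.

At every $s$-coordinate of a corner, we first remove the rhombs that end there. Then we merge the sides on the sweep line into disjoint intervals and report the maximal runs of zeros in each. These are the walls on this line. Finally we insert the rhombs that begin there. Every side and every wall costs $O(\log n)$ time. □

The second tool adapts the known technique for selection in several sorted arrays (cf. [12]).

**Lemma 7.** *Let $K$ convex piecewise linear functions of one variable be given, each with at most $n$ breakpoints, and with constant-time access to its sorted breakpoints and slopes. The smallest minimizer of their sum on a compact interval can be found in $O(K^2\log n)$ time.*

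**Proof.** The right derivatives $\psi_1,\dots,\psi_K$ are non-decreasing step functions. Put
$$T(\psi)=\inf\Bigl\{\theta:\sum_k\psi_k(\theta)\ge0\Bigr\}\in[-\infty,\infty].$$
The desired point is the point of the interval nearest to $T(\psi)$. We successively remove jumps from the $\psi_k$, representing each function by a contiguous range of its original steps. We also maintain a number $U$, initially $\infty$, such that $\min\{U,T(\psi)\}$ never changes.

For every non-constant $\psi_k$, let $b_k$ be the median of its jump positions and $\sigma_k=\psi_k(b_k)$. For a constant $\psi_k$, let $\sigma_k$ be its value.

If $\sum_k\sigma_k\ge0$, choose $k$ with the largest $b_k$. By monotonicity, $T(\psi)\le b_k$. Replace $U$ by $\min\{U,b_k\}$, and give $\psi_k$ on $[b_k,\infty)$ its value immediately to the left of $b_k$. Nothing changes to the left of $b_k$, so the invariant is preserved.

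Otherwise, choose $k$ with the smallest $b_k$. The sum of the step functions is negative at $b_k$. Give $\psi_k$ the value $\psi_k(b_k)$ on $(-\infty,b_k)$. The sum stays negative there, so $T(\psi)$ is unchanged.

Every round takes $O(K)$ time and removes at least half of the jumps of one function. After $O(K\log n)$ rounds all functions are constant, and we can read off $\min\{U,T(\psi)\}$. □

### 4.3. The algorithm

**Theorem 8.** *MinSpread for $m=1$ is solvable in $O(n\log n)$ time and $O(n)$ space.*

**Proof.** If $M$ is valid, return it. Otherwise list the walls by Lemma 6. On a wall we have $y=\pm x+c$, so the spread is $g(x)+h(\pm x+c)$. Our tables give constant-time access to the breakpoints and slopes of both summands. Thus Lemma 7 minimizes the spread on a wall in $O(\log n)$ time. By Lemma 5, the best of these $O(n)$ points is optimal. □

On a circular arc, $f$ need not be unimodal. For Euclidean safety distances we therefore discard dominated parts of the boundary instead, an idea also used in [11].

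**Theorem 9.** *On a real RAM with square roots, one vertex can be placed optimally in $O(n\log n)$ time if the spread uses the Manhattan metric and the safety distances use the Euclidean metric.*

**Proof.** Lemma 5 holds for open disks, with the same proof. So assume that $M$ is not valid, and let $\Gamma$ be the set of valid points on the circles.

The power of a point $p$ with respect to circle $i$ is $\|p-P_i\|_2^2-r_i^2$. The power diagram divides the plane into convex cells, in each of which one circle has the smallest power. It has $O(n)$ edges and is computable in $O(n\log n)$ time [4]. A point is in $\Gamma$ if and only if its smallest power is zero. By intersecting every closed cell with its circle, we thus obtain $\Gamma$ as $O(n)$ arcs and points that meet only in endpoints.

Move the origin to $M$. Cut the arcs at the $x$-axis and $y$-axis, and wherever the tangent is parallel to one of these axes. Evaluate $f$ at all endpoints. By symmetry it suffices to consider the quadrant $x,y\ge0$, where $f$ is non-decreasing in both coordinates. On a rising arc the left endpoint is optimal, so only the falling arcs remain.

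Between any two consecutive $x$-coordinates of endpoints, keep only the lowest falling arc. A plane sweep finds these $O(n)$ closed pieces in $O(n\log n)$ time. Scan them from left to right, and remove from each piece the part above the lowest point of the earlier pieces. For every point discarded in these two steps, some kept point is no larger in either coordinate.

The $x$-ranges of the kept pieces have disjoint interiors, and so do their $y$-ranges. Hence the $2n$ lines $x=x_i$ and $y=y_i$ cut them into only $O(n)$ arcs. On each of these, $f$ agrees with an affine function that we can look up in $O(\log n)$ time and then minimize in constant time. □

## 5. Several unplaced vertices

### 5.1. Restriction to a polytope

We return to Manhattan safety distances and let $m\ge2$. Every $Q_j$ has its own $O(n)$ walls, defined by its rhombs and $F_j$. Let $A$ bound all $|x_i|$ and $|y_i|$, and let $\rho$ be the largest safety distance. We call the square $|x|,|y|\le A+m\rho$ *the box*.

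**Lemma 10.** *Some optimal placement has all vertices in the box.*

**Proof.** Given a valid placement, sort $A$ together with all values $x(Q_j)>A$. If two consecutive values differ by more than $\rho$, shift all vertices beyond this gap to the left until the gap is $\rho$. No distance grows, and every distance that changes remains at least $\rho$. Doing this for all gaps, and in all four directions, brings the placement into the box. There the minimum is attained, by compactness. □

We try all $(m!)^2$ ways to order the unplaced vertices by $x$ and by $y$, with ties allowed. Fix one such pair of orders. Then every distance $\operatorname{dist}(Q_j,Q_k)$ is a linear function. The two order conditions and the safety condition of each pair become inequalities of the form
$$\alpha(Q_j)-\alpha(Q_k)\ge c,\qquad\alpha\in\{x,y,s,t\},$$
possibly with $j$ and $k$ exchanged. We call them *links*. Together with the box, they define a polytope $D\subset\mathbb R^{2m}$.

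A placement in $D$ is valid if and only if $Q_j\in F_j$ for all $j$. On $D$, the spread has the form $\sum_jf_j(Q_j)$ with $f_j(x,y)=g_j(x)+h_j(y)$. The functions $g_j$ and $h_j$ are convex and piecewise linear, with at most $n$ breakpoints each, and we tabulate them as before.

For $z,z'\in D$, we call $z$ *better* than $z'$ if it has a smaller spread, or the same spread and a lexicographically smaller coordinate vector. Every non-empty compact subset of $D$ has a unique best element. Convexity of the spread implies:

$(*)$ If $z$ is better than $z'$, then every point of the segment $zz'$ other than $z'$ is better than $z'$.

### 5.2. Preparations

First we solve convex subproblems by recursion on the dimension, in the spirit of Megiddo [17].

**Lemma 11.** *Let $\Pi$ be the intersection of $D$ with $O(m)$ closed halfspaces and an affine subspace of dimension $d\ge1$. In $m^{O(m)}\log^dn$ time we can find the best placement in $\Pi$, or report that $\Pi$ is empty.*

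**Proof.** All polytopes below are bounded and have $O(m^2)$ constraints. Hence brute force lists their extreme points in $m^{O(m)}$ time. This also detects emptiness and gives the range of every coordinate.

If $d=1$, then $\Pi$ is a segment, which we parameterize from its lexicographically smaller end. The best placement is the smallest minimizer of a sum of $2m$ convex functions, and Lemma 7 applies.

Let $d\ge2$, and let $z^*$ be best in $\Pi$. We process each of the $2m$ coordinates $\zeta$ in turn, skipping it if it is constant on $\Pi$. Let $b_1<\dots<b_r$ be the breakpoints of its function $g_j$ or $h_j$ that lie in its range. The best placement $z_l$ in the non-empty slice $\Pi\cap\{\zeta=b_l\}$ can be computed recursively, in dimension $d-1$.

If $\zeta(z^*)\ge b_{l+1}$, then the segment from $z_l$ to $z^*$ meets the next slice, so $z_{l+1}$ is better than $z_l$ by $(*)$. Likewise, if $\zeta(z^*)\le b_l$, then $z_l$ is better than $z_{l+1}$. Comparing $z_l$ and $z_{l+1}$ therefore proves one of the statements $\zeta(z^*)<b_{l+1}$ and $\zeta(z^*)>b_l$. After $O(\log n)$ comparisons, binary search confines $\zeta(z^*)$ to an interval with at most one breakpoint in its interior. We restrict $\Pi$ to the closure of this interval, by tightening the existing bounds on $\zeta$.

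Finally, the remaining breakpoints split $\Pi$ into at most $4^m$ polytopes on which the spread is affine, and $z^*$ is an extreme point of one of them. The time satisfies $T(d)\le O(m\log n)\,T(d-1)+m^{O(m)}\log n$. Since $d\le2m$, the claim follows. □

Choosing a wall for every vertex would give about $n^m$ subproblems. To save a factor of almost $n$, we group walls into sets that allow binary search.

Let $\alpha\in\{x,y,s,t\}$ and $\beta\in\{s,t\}$ be different. A *ladder* is a set
$$\{p:\alpha(p)\in I,\ \beta(p)\in B\},$$
where $I$ is a compact interval and $B$ is a finite union of disjoint compact intervals, stored in a sorted array. Intervals may be single points. The next proof uses the hereditary segment tree of Chazelle et al. [7].

**Lemma 12.** *Given $j\ne k$, $\alpha$ and $c$, we can construct in $O(n\log^2n)$ time a list of $O(n\log n)$ pairs $(X,Y)$ with these properties:*

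1. *$X\subseteq F_j$ and $Y\subseteq F_k$. One of the two sets is a ladder with $O(n)$ intervals, given by a pointer, and the other is a wall.*
2. *If $p$ is on a wall of $Q_j$, $q$ is on a wall of $Q_k$, and $\alpha(p)-\alpha(q)=c$, then $(p,q)\in X\times Y$ for some listed pair.*

**Proof.** By translating the rhombs of $Q_k$, and translating the result back, we may assume $c=0$. We assign a *type* $\beta$ to every wall $e$. If $\alpha\in\{s,t\}$, then $\beta$ is the other of these two coordinates. If $\alpha\in\{x,y\}$, then $\beta$ is the one of $s,t$ that is constant on the line of $e$. In either case $(\alpha,\beta)$ is a coordinate system, and one of its coordinates is constant on $e$. Consequently,
$$e=\{p:\alpha(p)\in\alpha(e),\ \beta(p)\in\beta(e)\}.\tag{1}$$

Build one segment tree on the intervals $\alpha(e)$ of the walls of both vertices. Its leaves are the endpoints and the open gaps between them, and a node $v$ represents the union $I_v$ of its leaves. A wall $e$ is *stored* at the maximal nodes $v$ with $I_v\subseteq\alpha(e)$. It *visits* these nodes and their ancestors, which are $O(\log n)$ nodes in total.

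For every node $v$, each of the two vertices and each type $\beta$, consider the walls of this vertex and type that are stored at $v$. If there are any, form the ladder where $I$ is the closure of $I_v$ and $B$ is the union of their intervals $\beta(e)$. By (1), and since walls are closed, this ladder is contained in the union of those walls. Pair it with every wall of the other vertex that visits $v$. This gives $O(n\log n)$ pairs, and sorting and merging all sets $B$ takes $O(n\log^2n)$ time.

Now let $p\in e$ and $q\in e'$ be as in property 2. The path from the root to the leaf containing $\alpha(p)=\alpha(q)$ has a node $v$ that stores $e$ and a node $v'$ that stores $e'$. By symmetry, let $v$ be equal to $v'$ or an ancestor of it. Then $e'$ visits $v$, and $p$ lies in a ladder of $Q_j$ at $v$. This pair is in the list. □

### 5.3. The algorithm

**Theorem 13.** *For every $m\ge2$, MinSpread in the plane with Manhattan metric is solvable in $m^{O(m)}n^{m-1}\log^{m+1}n$ time.*

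**Proof.** For every pair of orders, we generate candidates in three steps. At the end we return a candidate of minimum spread.

(1) For every non-empty $J\subseteq\{1,\dots,m\}$, and every choice of walls for the $Q_j$ with $j\notin J$, compute the best placement in $D$ that has these vertices on their walls. Keep it if it is valid.

(2) For every link $\alpha(Q_j)-\alpha(Q_k)\ge c$, take every pair $(X,Y)$ from Lemma 12 and every choice of walls for the other $m-2$ vertices. Compute the best placement in $D$ where the link holds with equality, $Q_j\in X$, $Q_k\in Y$, and the other vertices are on their walls.

(3) For every $j$ and every wall of $Q_j$ that meets the box, compute the point of this intersection where $(f_j,x,y)$ is lexicographically smallest. Let $C_j$ be the set of these points. For every choice of $Q_1\in C_1,\dots,Q_{m-1}\in C_{m-1}$, find a point $Q_m\in C_m$ that minimizes $f_m$ among those that complete a placement in $D$.

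Choices without a solution are skipped. All candidates are valid.

To prove correctness, take orders for which $D$ contains an optimal placement, as provided by Lemma 10. Let $z^*$ be the best valid placement in $D$.

Suppose first that some vertex in $z^*$ is on none of its walls, and let $J$ be the set of indices of all such vertices. Each of them is in the interior of its set $F_j$. Consider step (1) for this $J$ and for walls containing the other vertices. If its result $z$ were better than $z^*$, then the points of the segment $z^*z$ close to $z^*$ would be valid and, by $(*)$, better than $z^*$. Hence step (1) finds $z^*$.

If all vertices are on walls and some link holds with equality, then step (2) finds $z^*$, by Lemma 12.

In the remaining case, all vertices are on walls and all links are strict. Then any single $Q_j$ can move slightly along its wall, inside the box, without losing validity or leaving $D$. If it were not at the point chosen for that wall in step (3), a small move towards that point would give a better placement, by convexity. So $Q_j\in C_j$ for all $j$, and step (3) finds a placement with the spread of $z^*$.

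It remains to bound the time for one pair of orders. We suppress factors $m^{O(m)}$, which also absorb the number of orders.

In step (1), let $|J|=i\ge1$. There are $n^{m-i}$ choices of walls, each defining an affine subspace of dimension $m+i$. By Lemma 11, the time is
$$n^{m-i}\log^{m+i}n\le n^{m-1}\log^{m+1}n.$$
For the validity tests, we store the rhombs of each $Q_j$ in a segment tree by their $s$-ranges, with the sorted union of the $t$-ranges at every node. After $O(n\log^2n)$ preprocessing, membership in $F_j$ is decided in $O(\log^2n)$ time.

Step (2) has $n^{m-1}\log n$ subproblems. Say that $X$ is the ladder, given by $I$, $\beta$ and $B$. We first omit the condition $\beta(Q_j)\in B$. The lines of the $m-1$ walls and the link equation define an affine subspace of dimension $m$, since only the link equation involves $Q_j$. Lemma 11 finds the best placement $z$ of this relaxation in $\log^mn$ time.

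Let $b$ be the value of $\beta(Q_j)$ in $z$, and locate $b$ in the array for $B$. If $b\in B$, we are done. Otherwise it suffices to try the last interval of $B$ below $b$ and the first one above $b$, as far as they exist. Indeed, if a solution $z'$ uses a more distant interval, then the segment $z'z$ passes through the nearer interval on that side. There it satisfies all conditions and is better than $z'$, by $(*)$. Thus three calls of Lemma 11 solve a subproblem, and step (2) takes $n^{m-1}\log^{m+1}n$ time.

In step (3), Lemma 7 yields the sets $C_j$ in $n\log n$ time. For fixed $Q_1,\dots,Q_{m-1}$, we check their mutual links directly. The other links restrict each of $x(Q_m),y(Q_m),s(Q_m),t(Q_m)$ to an interval, so we have an orthogonal range minimum query on $C_m$. In fixed dimension $d$, a range tree [6] with subtree minima answers such a query in $O(\log^dn)$ time, after $O(n\log^dn)$ preprocessing. For $m=2$ there are only three links, so $d=3$ suffices. Otherwise $d=4$. In both cases $d\le m+1$, and the $n^{m-1}$ queries stay within the claimed bound. □

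## 6. Further research

For two vertices, a gap remains between $\Omega(n\log n)$ and $O(n\log^3n)$. For three vertices, it would be interesting to know whether the methods of [2] can give a truly subquadratic algorithm. For larger $m$, Theorem 3 excludes fixed-parameter tractability unless FPT = W[1], but it does not show that the exponent $m-1$ is necessary.

Theorem 9 covers only one vertex. With Euclidean safety distances between several new vertices, the links are no longer linear, so the method of Section 5 does not apply directly.
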